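\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Tdet}{\operatorname{Tdet}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\bigskip\noindent{\em #1}\par\medskip\noindent}
\begin{document}

\title{\Large\bf Hermitian Determinant Formulas for the Transition\\
from Orthogonal to Unitary Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\bf Abstract\end{center}
\noindent
Dyson's Brownian motion carries the circular orthogonal ensemble to the circular unitary ensemble. The known quaternion determinant formulas for this transition have a kernel that is not hermitian. We show that, for every number of levels and at every single time, the correlation functions are also determinants of a hermitian projection kernel with values in a real Clifford algebra. Under a moment condition, the same holds for every ensemble whose density is a Vandermonde determinant times a Pfaffian $\Pf[F(x_j,x_l)]$, provided $(y-x)F(x,y)$ is a squared Hilbert space distance. This class contains the orthogonal ensembles with arbitrary weight, the Pandey--Mehta ensembles and the Bures ensembles. It follows that their levels are negatively associated, that the number of levels in any Borel set is a sum of independent Bernoulli variables, and that uniformly bounded test functions give asymptotically Gaussian linear statistics whenever the variance diverges.

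\bigskip\noindent
{\it PACS}: 05.20.-y; 05.40.-a; 02.10.Yn

\bigskip\noindent
{\it KEYWORDS}: random matrix; Pfaffian; Clifford algebra; stable polynomial

\section{Introduction}

The loss of time reversal symmetry in a complex spectrum is modelled by Dyson's Brownian motion \cite{DYB}. When $N$ eigenvalues ${\rm e}^{i\theta_j}$, $-\pi<\theta_j<\pi$, are driven toward unitary symmetry, their distribution obeys
\begin{equation}
\frac{\partial p}{\partial\tau}=\frac12\sum_{j=1}^N\frac{\partial}{\partial\theta_j}
\Big(\frac{\partial}{\partial\theta_j}-\sum_{l\neq j}\cot\frac{\theta_j-\theta_l}{2}\Big)p .
\label{FP}
\end{equation}
We start from the circular orthogonal ensemble, $p\propto\prod_{j<l}|{\rm e}^{i\theta_j}-{\rm e}^{i\theta_l}|$.

For an antisymmetric function $F$ and points $x_1,\dots,x_N$, let us write
\begin{equation}
\Pf_N[F(x_j,x_l)]=
\begin{cases}
\Pf[F(x_j,x_l)]_{j,l=1,\dots,N}, & N\text{ even},\\[2mm]
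\Pf\begin{bmatrix}[F(x_j,x_l)]&{\bf 1}\\-{\bf 1}^T&0\end{bmatrix}, & N\text{ odd},
\end{cases}
\end{equation}
where ${\bf 1}$ is a column of ones. For $N$ odd, row and column operations show that adding a function $\chi(y)-\chi(x)$ to $F(x,y)$ does not change $\Pf_N$. The solution of (\ref{FP}) is \cite{PS,NF}
\begin{equation}
p(\theta_1,\dots,\theta_N;\tau)\propto\prod_{j<l}\sin\frac{\theta_l-\theta_j}{2}\;
\Pf_N[F_\tau(\theta_l-\theta_j)],
\label{PTAU}
\end{equation}
\begin{equation}
F_\tau(\theta)=\sum_{k=k_0,k_0+1,\dots}c_k\sin k\theta,\qquad
c_k=\frac{{\rm e}^{-k^2\tau}}{k},\qquad
k_0=\begin{cases}1/2,&N\text{ even},\\1,&N\text{ odd}.\end{cases}
\label{FTAU}
\end{equation}
This is the formula of \cite{NF} for one time and constant weight, with the sign function expanded in a Fourier series. For $N$ odd, a term $\chi(\theta_l)-\chi(\theta_j)$ has been dropped.

We shall treat (\ref{PTAU}) as a member of the following class. Let $\mu$ be a positive measure on a Borel set $X\subset\mathbb R$, and let $a$ be a measurable map from $X$ to a real separable Hilbert space $E$. Put
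\begin{equation}
F(x,y)=\frac{|a(x)-a(y)|^2}{y-x},\qquad
W_N(x_1,\dots,x_N)=\prod_{j<l}(x_l-x_j)\,\Pf_N[F(x_j,x_l)],
\label{WN}
\end{equation}
with $F(x,x)=0$. The central role is played by the functions
\begin{equation}
\phi_{2k}(x)=x^k,\qquad \phi_{2k+1}(x)=x^k a(x),\qquad k\ge0 .
\label{PHI}
\end{equation}
Our standing assumption is
\begin{equation}
\int|\phi_j|^2\dd\mu<\infty\quad(0\le j<N),\qquad
W_N\text{ is not zero $\mu^{\otimes N}$-almost everywhere}.
\label{ASSUME}
\end{equation}
For a bounded measurable complex function $V$ we set
\begin{equation}
Z_N[V]=\frac1{N!}\int W_N(x_1,\dots,x_N)\prod_{j=1}^NV(x_j)\dd\mu(x_j),
\qquad Z_N=Z_N[1],\quad Z_0=1 .
\end{equation}
We shall see that $W_N\ge0$ and $0<Z_N<\infty$. Thus $W_N/(N!\,Z_N)$ is a probability density, and its correlation functions with respect to $\mu$ are
\begin{equation}
\rho(x_1,\dots,x_k)=\frac{1}{(N-k)!\,Z_N}\int W_N(x_1,\dots,x_N)\dd\mu(x_{k+1})\cdots\dd\mu(x_N).
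\end{equation}

We now recall earlier work. Quaternion determinant formulas were found by Dyson \cite{DYQ} for the circular ensembles. They were extended to the Gaussian transition by Pandey and Mehta \cite{PM}, to the circular transition by Pandey and Shukla \cite{PS}, and to any number of times on the circle by Nagao and Forrester \cite{NF}.

For unitary symmetry the determinant formula does more than evaluate correlations, because its kernel is a hermitian projection. This property implies negative association \cite{LY,BBL}, Bernoulli decompositions \cite{HKPV}, central limit theorems and concentration \cite{SO,BD}. It also gives the extremal principle behind Lubinsky's approach to universality \cite{LU}. Part of this theory extends to kernels whose entries are quaternions with real coefficients \cite{KA,KL}. The quaternions of \cite{DYQ,PM,PS,NF}, however, have complex coefficients and carry no such positivity.

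Some of the consequences have been reached by other routes. Forrester and Lebowitz \cite{FL} proved a local limit theorem for the Gaussian orthogonal ensemble from its relations with other ensembles. Representations by independent variables have been studied for $\beta$ ensembles \cite{IND}, and counting fluctuations in the Gaussian transition have been studied dynamically \cite{CA}. The closest result is due to Purbhoo \cite{PU}. His theorem on totally nonnegative matrices implies that an orthogonal ensemble on a finite set has a stable generating polynomial (see Section 3), and hence is negatively associated. He also shows that such a polynomial need not come from a complex hermitian determinant, already for two levels on six points. Moreover, a stable polynomial may have no power which is a definite determinant \cite{BR}. Purbhoo's argument uses the Pl\"ucker relations for the density itself, and these are not available in (\ref{PTAU}) for $\tau>0$.

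The purpose of this paper is to show that a hermitian projection kernel nevertheless exists, if the quaternions are replaced by the real Clifford algebra of $E$. The kernel is obtained by orthogonalizing the functions (\ref{PHI}), just as the monomials are orthogonalized for unitary symmetry (Theorem 3). To our knowledge this is new even at $\tau=0$. Section 3 derives the probabilistic consequences. Section 4 shows that the results apply to (\ref{PTAU}) for every $N$ and every fixed $\tau\ge0$.

The algebra has several precursors. For scalar $a$, the pointwise form of our basic identity is a case of a Pfaffian identity of Okada \cite{OK}. For $N=2$ it is the Clifford representation of a quadratic form, as used by Netzer and Thom \cite{NT}. The inversion step in the proof of Theorem 1 comes from the theory of vector Pad\'e approximants, where both Clifford algebras \cite{MC,GR} and Pfaffians of matrices of the form (\ref{MJL}) \cite{GBW} occur. Theorem 1 can be regarded as a determinant version of that correspondence, and we prove it in full.

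\section{Correlation Functions}

\subsection{Clifford Determinant}

Enlarging $E$ if necessary, we assume that it has infinite dimension. Let $\cal C$ be the real algebra of finite sums of products of vectors $v\in E$, subject to $v^2=|v|^2$. Each $q\in\cal C$ can be written in terms of finitely many orthonormal vectors as
\begin{equation}
q=q_0+\sum_{r\ge1}\ \sum_{\alpha_1<\dots<\alpha_r}q_{\alpha_1\cdots\alpha_r}\,e_{\alpha_1}\cdots e_{\alpha_r}.
\end{equation}
The number $q_0$ is its scalar part, and $(qq')_0=(q'q)_0$. The dual $\hat q$ is obtained by reversing all products. Since the coefficients are real, $|q|^2=(\hat qq)_0$ is the sum of their squares. The even products of three orthonormal vectors span the real quaternions.

For a $k\times k$ matrix with entries in $\cal C$ we use Dyson's definition \cite{DYQ}
\begin{equation}
\Tdet[q_{jl}]=\sum_{P}(-1)^{k-\ell(P)}\prod_{(j_1\cdots j_m)}(q_{j_1j_2}q_{j_2j_3}\cdots q_{j_mj_1})_0 .
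\end{equation}
The sum is over permutations $P$, and the product is over the $\ell(P)$ cycles of $P$.

Any finitely many elements of $\cal C$ lie in the algebra generated by a subspace $E'$ of even dimension $2p$. Tensor products of Pauli matrices provide $2p$ anticommuting hermitian matrices of size $R=2^p$ with square one. They identify the complexification of that algebra with the complex $R\times R$ matrices. The dual of a real element becomes its hermitian conjugate, and $q_0=R^{-1}\Tr q$. An $N\times N$ matrix over this algebra is then a complex matrix of size $NR$. The symbols $\det$, $\Tr$ and $^*$, and the word ``positive'', refer to that complex matrix.

Only scalars and vectors need to be integrated: $\int q\,v(x)\,q'\dd\mu$ means $q(\int v\dd\mu)q'$. This commutes with taking the scalar part, since $(qvq')_0$ is a bounded linear function of $v$.

\subsection{The Case $N$ Even}

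This subsection and the next are purely algebraic. Let $\cal J$ be the vector space of matrices
\begin{equation}
s=\begin{bmatrix}A&C\\C&D\end{bmatrix},\qquad A,D\in\mathbb C,\quad C\in E'\otimes\mathbb C .
\end{equation}
Put $d(s)=AD-C\cdot C$, where the dot is complex bilinear, and let $\langle s,s'\rangle$ be the symmetric bilinear form with $\langle s,s\rangle=d(s)$. Because $C^2=C\cdot C$,
\begin{equation}
\det s=d(s)^R,\qquad
s^{-1}=\frac1{d(s)}\begin{bmatrix}D&-C\\-C&A\end{bmatrix}\in{\cal J}\quad\text{if }d(s)\ne0 .
\label{INV}
\end{equation}
Hence $\langle s^{-1},s'^{-1}\rangle=\langle s,s'\rangle/(d(s)d(s'))$, and therefore
\begin{equation}
d(s-s')=d(s)\,d(s')\,d(s'^{-1}-s^{-1}).
\label{CONF}
\end{equation}

Take any sequence $s_0,s_1,\dots$ in $\cal J$, with entries $A_k,C_k,D_k$. Writing out the $2\times2$ blocks of the Hankel matrix $[s_{j+l}]_{j,l\ge0}$ gives a matrix with Clifford entries. Let $G_N$ be its upper left $N\times N$ corner. Define a complex antisymmetric matrix by
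\begin{equation}
M_{jl}=-M_{lj}=\sum_{k=j}^{l-1}\langle s_k,s_{j+l-1-k}\rangle,\qquad 0\le j\le l .
\label{MJL}
\end{equation}
For $N$ even put $P_N=\Pf[M_{jl}]_{j,l=0,\dots,N-1}$, with $P_0=1$.

\head{Theorem 1}
For $N$ even and every sequence $s_k$ in $\cal J$,
\begin{equation}
\det G_N=(P_N)^R .
\label{MAIN}
\end{equation}

\medskip\noindent
{\em Proof.} We use induction on $n=N/2$, the case $n=0$ being trivial. Both sides are polynomials in the $s_k$, so we may assume $d(s_0)\neq0$. Introduce the formal series
\begin{equation}
g(t)=\sum_{k\ge0}s_kt^k,\qquad m(t)=tg(t),\qquad
H(t,u)=\frac{m(t)-m(u)}{t-u}=\sum_{j,l\ge0}s_{j+l}t^ju^l
\end{equation}
and $M(t,u)=\sum_{j,l}M_{jl}t^ju^l$. By (\ref{MJL}), $M_{j+1,l}-M_{j,l+1}=-2\langle s_j,s_l\rangle$, and $M_{0l}$ is the coefficient of $u^{l+1}$ in $d(m(u))$. These relations say that
\begin{equation}
(u-t)M(t,u)=d(m(t)-m(u)),\quad\text{that is,}\quad M(t,u)=(u-t)\,d(H(t,u)).
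\label{MGEN}
\end{equation}

By (\ref{INV}), the series $m(t)^{-1}$ has coefficients in $\cal J$. We can thus define $b$ and a new sequence $s'_k$ in $\cal J$ by
\begin{equation}
m(t)^{-1}=\frac{s_0^{-1}}{t}+b-m'(t),\qquad m'(t)=\sum_{k\ge0}s'_kt^{k+1}.
\end{equation}
In this proof a prime marks the objects built from the $s'_k$. We have
\begin{equation}
m(u)^{-1}-m(t)^{-1}=\frac{t-u}{tu}\,\big[s_0^{-1}+tuH'(t,u)\big].
\label{DIFF}
\end{equation}
Multiplying by $m(t)$ on the left and $m(u)$ on the right gives
\begin{equation}
H(t,u)=g(t)\big[s_0^{-1}+tuH'(t,u)\big]g(u).
\end{equation}
So $G_{2n}$ is the product of ${\rm diag}(s_0^{-1},G'_{2n-2})$ with two block triangular matrices, each having $n$ diagonal blocks $s_0$. It follows that
\begin{equation}
\det G_{2n}=d(s_0)^{(2n-1)R}\det G'_{2n-2}.
\label{RECG}
\end{equation}

On the other hand, (\ref{CONF}), (\ref{MGEN}) and (\ref{DIFF}) give $M(t,u)=d(g(t))\,Y(t,u)\,d(g(u))$, where
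\begin{align}
Y(t,u)&=(u-t)\,d\big(s_0^{-1}+tuH'(t,u)\big)\nonumber\\
&=\frac{u-t}{d(s_0)}+2tu\,\langle s_0^{-1},m'(u)-m'(t)\rangle+t^2u^2M'(t,u).
\end{align}
Consider the coefficient matrix $[Y_{jl}]_{j,l<2n}$. Its row $0$ has the single nonzero entry $Y_{01}=1/d(s_0)$. The middle term contributes only to row $1$ and column $1$. Expansion along row $0$ therefore shows that its Pfaffian is $P'_{2n-2}/d(s_0)$. Multiplication by $d(g(t))d(g(u))$ is a congruence by a triangular matrix of determinant $d(s_0)^{2n}$. Hence
\begin{equation}
P_{2n}=d(s_0)^{2n-1}P'_{2n-2}.
\end{equation}
Together with (\ref{RECG}), this completes the induction. \hfill$\Box$

\subsection{The Case $N$ Odd}

For $N$ odd we define
\begin{equation}
P_N=\Pf\begin{bmatrix}[M_{jl}]&[A_j]\\-[A_l]^T&0\end{bmatrix},\qquad j,l=0,\dots,N-1 .
\end{equation}

\head{Theorem 2}
The identity (\ref{MAIN}) also holds for $N$ odd. Moreover, for every $N\ge1$:

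(1) $P_N$ depends only on the entries of $G_N$;

(2) adding a scalar $t$ to the last diagonal entry of $G_N$ changes $P_N$ into $P_N+tP_{N-1}$;

(3) if the entries of $G_N$ are real and $G_N$ is positive semidefinite, then $P_N\ge0$.

\medskip\noindent
{\em Proof.} The variable $D_{2n-2}$ occurs in $G_{2n}$ only as the last diagonal entry. In $[M_{jl}]_{j,l<2n}$ it occurs only in the last row and column, and $\partial M_{j,2n-1}/\partial D_{2n-2}=A_j$ for $j\le2n-2$. This proves (2) for $N=2n$.

Likewise, $A_{2n-2}$ occurs in $G_{2n-1}$ only as the last diagonal entry. It occurs in $P_{2n-1}$ only at the end of the border, where its coefficient is $P_{2n-2}$. This proves (2) for $N=2n-1$.

Comparing the coefficients of $(D_{2n-2})^R$ in Theorem 1 now gives $\det G_{2n-1}=(P_{2n-1})^R$. Statement (1) follows, since a polynomial cannot depend on a variable which is absent from its $R$-th power.

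In (3), $P_N=0$ if $G_N$ is singular. If $G_N$ is positive definite, so is $G_{N-1}$, and $P_{N-1}>0$ by induction. By (2) and (\ref{MAIN}), the real number $P_N+tP_{N-1}$ is nonzero for all $t\ge0$. Hence $P_N>0$. \hfill$\Box$

\subsection{Clifford Determinant Expressions}

We now regard the functions (\ref{PHI}) as $\cal C$-valued and form the Gram matrix
\begin{equation}
G_N[V]=\Big[\int\phi_j\phi_l\,V\dd\mu\Big]_{j,l=0,\dots,N-1}.
\end{equation}
This is the matrix $G_N$ belonging to
\begin{equation}
A_k=\int x^kV\dd\mu,\qquad C_k=\int x^ka\,V\dd\mu,\qquad D_k=\int x^k|a|^2V\dd\mu .
\label{MOM}
\end{equation}
The moments which occur in $G_N$ exist by (\ref{ASSUME}). Each argument below involves finitely many such matrices and their linear combinations. We always choose $E'$ to contain the real and imaginary parts of their vector entries.

Let $a'(x)$ be the projection of $a(x)$ on $E'$, and let $\Gamma(x)$ be the $N\times N$ corner of the block matrix
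\begin{equation}
\Big[x^{j+l}\begin{bmatrix}1&a'(x)\\a'(x)&|a(x)|^2\end{bmatrix}\Big]_{j,l\ge0}.
\end{equation}
Since $|a'|\le|a|$, we have
\begin{equation}
\Gamma(x)\ge0,\qquad G_N[V]=\int V(x)\Gamma(x)\dd\mu(x).
\label{GAMMA}
\end{equation}

\head{Lemma}
Under (\ref{ASSUME}) we have $W_N\ge0$ and $0<Z_N<\infty$. For bounded $V$, $Z_N[V]$ equals the polynomial $P_N$ of the moments (\ref{MOM}). In particular
\begin{equation}
Z_N[V]^R=\det G_N[V],
\label{GRAM}
\end{equation}
and $G=G_N[1]$ is positive definite.

\medskip\noindent
{\em Proof.} Suppose first that $x$ and $a(x)$ are bounded $\mu$-almost everywhere, and put ${\rm d}\lambda=V\dd\mu$. The formula of de Bruijn \cite{DB} states that
\begin{multline}
\frac1{N!}\int\det[y_j(x_l)]\,\Pf_N[F(x_j,x_l)]\prod_l\dd\lambda(x_l)\\
=\Pf\Big[\frac12\iint\big(y_j(x)y_l(x')-y_l(x)y_j(x')\big)F(x,x')\dd\lambda(x)\dd\lambda(x')\Big],
\label{BRUIJN}
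\end{multline}
where for $N$ odd the last matrix is bordered by $\int y_j\dd\lambda$. It follows by expanding the Pfaffian, and then expanding the determinant in the $2\times2$ minors of the paired variables. Thus only the integrands on the right need to be integrable.

Take $y_j(x)=x^j$, $0\le j<N$. For $j<l$,
\begin{equation}
(x^jy^l-x^ly^j)F(x,y)=|a(x)-a(y)|^2\sum_{k=j}^{l-1}x^ky^{j+l-1-k},
\end{equation}
while $\frac12\iint x^ky^m|a(x)-a(y)|^2\dd\lambda(x)\dd\lambda(y)=\langle s_k,s_m\rangle$. So the matrix in (\ref{BRUIJN}) is $[M_{jl}]$, and $Z_N[V]=P_N$.

Apply this to $V=1$ and a sum of unit masses at $N$ distinct points. Then (\ref{GAMMA}) and Theorem 2(3) give $W_N\ge0$.

For general $\mu$, restrict to $|x|+|a(x)|\le L$ and let $L\to\infty$. The entries of $G_N$ converge. By Theorem 2(1), $P_N$ is a polynomial in the scalar entries and the dot products of the vector entries, so it converges too. Monotone convergence gives $Z_N<\infty$, and dominated convergence then gives $Z_N[V]=P_N$. Finally $Z_N>0$ by (\ref{ASSUME}), so the semidefinite matrix $G$ is nonsingular. \hfill$\Box$

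\medskip
We can now state the main result.

\head{Theorem 3}
Assume (\ref{ASSUME}).

(1) There are functions $\pi_j=\phi_j+\sum_{l<j}\phi_l\,\xi_{lj}$, $0\le j<N$, with constants $\xi_{lj}\in\cal C$, such that
\begin{equation}
\int\hat\pi_j\,\pi_l\dd\mu=r_j\delta_{jl},\qquad r_j=Z_{j+1}/Z_j>0 .
\end{equation}
The kernel
\begin{equation}
K(x,y)=\sum_{j=0}^{N-1}\frac{\pi_j(x)\hat\pi_j(y)}{r_j}
\end{equation}
is therefore a hermitian projection: $K(y,x)=\hat K(x,y)$ and $\int K(x,y)K(y,z)\dd\mu(y)=K(x,z)$.

(2) For $1\le k\le N$ and all $x_1,\dots,x_k\in X$,
\begin{equation}
\rho(x_1,\dots,x_k)=\Tdet[K(x_j,x_l)]_{j,l=1,\dots,k}.
\end{equation}
In particular $\rho(x,y)=\rho(x)\rho(y)-|K(x,y)|^2$.

(3) $K(x,x)$ is a scalar, and
\begin{equation}
\rho(x)=K(x,x)=\max\Big\{|\psi(x)|^2:\ \psi=\sum_{j<N}\phi_j\xi_j,\ \ \xi_j\in{\cal C},\ \int|\psi|^2\dd\mu=1\Big\}.
\end{equation}

\medskip\noindent
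{\em Proof.} (1) The corners $G_j$ of $G$ are positive definite, so $Z_j>0$ for $j\le N$. Suppose that $\pi_0,\dots,\pi_{j-1}$ have been found, and put
\[
\pi_j=\phi_j-\sum_{l<j}\frac{\pi_l}{r_l}\int\hat\pi_l\phi_j\dd\mu .
\]
This is orthogonal to the earlier functions. The hermitian matrix $S=\int\hat\pi_j\pi_j\dd\mu$ is the Schur complement of $G_j$ in $G_{j+1}$. Adding $t$ to the last diagonal entry of $G_{j+1}$, we obtain from Theorem 2
\begin{equation}
Z_j^R\det(S+t)=(Z_{j+1}+tZ_j)^R .
\end{equation}
All eigenvalues of $S$ thus equal $Z_{j+1}/Z_j$, so $S$ is this scalar.

(2) Let $\phi(x)$ be the row $(\phi_0(x),\dots,\phi_{N-1}(x))$. By (1), $K(x,y)=\phi(x)G^{-1}\phi(y)^*$. Include $a(x_1),\dots,a(x_k)$ in $E'$, and replace $\mu$ by $\mu+\sum_jt_j\delta_{x_j}$ with $t_j\ge0$. The Gram matrix becomes $G+\sum_jt_j\phi(x_j)^*\phi(x_j)$. Since $W_N$ vanishes when two arguments coincide, $Z_N$ is multiplied by
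\[
\Xi(t)=\sum_{J\subset\{1,\dots,k\}}\rho(x_j:j\in J)\prod_{j\in J}t_j ,
\]
where the empty set contributes $1$. By (\ref{GRAM}) and the identity $\det(1+AB)=\det(1+BA)$,
\begin{equation}
\Xi(t)^R=\det[\delta_{jl}+t_jK(x_j,x_l)]_{j,l=1,\dots,k}.
\label{XI}
\end{equation}
For small $t$ we take logarithms and use $R^{-1}\Tr q=q_0$. With $K_{jl}=K(x_j,x_l)$ this yields
\begin{equation}
\Xi(t)=\exp\sum_{m\ge1}\frac{(-1)^{m-1}}{m}\sum_{j_1,\dots,j_m}t_{j_1}\cdots t_{j_m}\,
(K_{j_1j_2}K_{j_2j_3}\cdots K_{j_mj_1})_0 .
\end{equation}
Each cycle of $m$ distinct indices appears $m$ times in the inner sum. The coefficient of $t_1\cdots t_k$ on the right is therefore $\Tdet[K_{jl}]$.

(3) For $k=1$, (\ref{XI}) shows that every eigenvalue of the hermitian matrix $K(x,x)$ is $\rho(x)$. Thus $\phi(x)G^{-1}\phi(x)^*=\rho(x)$, and so $\phi(x)^*\phi(x)\le\rho(x)G$. Enlarge $E'$ so that its algebra contains the $\xi_j$. Multiplying by the column $\xi$ on the right and by $\xi^*$ on the left, and taking traces, we get $|\psi(x)|^2\le\rho(x)\int|\psi|^2\dd\mu$. If $\rho(x)>0$, equality is attained at $\psi=\rho(x)^{-1/2}K(\cdot,x)$. \hfill$\Box$

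\section{Negative Dependence and Fluctuations}

Let $\E$ denote the average in the ensemble (\ref{WN}), and let $\nu(I)$ be the number of levels in a set $I$. A polynomial is called stable if it has no zero with all variables in the open upper half plane. Laws with a stable generating polynomial are called strongly Rayleigh \cite{BBL}.

\subsection{Numbers of Levels}

\head{Theorem 4}
Assume (\ref{ASSUME}), and let $I_1,\dots,I_m$ be a Borel partition of $X$.

(1) If $V$ is bounded and ${\rm Im}\,V>0$ everywhere, then $\E\prod_jV(x_j)\ne0$. In particular $\E\prod_iz_i^{\nu(I_i)}$ is stable.

(2) There are an integer $R\ge1$ and complex positive semidefinite matrices $Q_1,\dots,Q_m$ of size $NR$, with sum $1$, such that
\begin{equation}
\Big(\E\prod_{i=1}^mz_i^{\nu(I_i)}\Big)^R=\det(z_1Q_1+\dots+z_mQ_m).
\label{PENCIL}
\end{equation}

(3) For every Borel set $I$, $\nu(I)$ has the law of a sum of $N$ independent Bernoulli variables.

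(4) The levels are negatively associated: if $\Phi$ is a nondecreasing function of $\nu(I_1),\dots,\nu(I_k)$ and $\Psi$ is a nondecreasing function of $\nu(I_{k+1}),\dots,\nu(I_m)$, then $\E[\Phi\Psi]\le\E[\Phi]\,\E[\Psi]$.

\medskip\noindent
{\em Proof.} (1) If $G_N[V]\xi=0$ for a complex vector $\xi$, then $\int({\rm Im}\,V)\,\xi^*\Gamma\xi\dd\mu=0$ by (\ref{GAMMA}). So $\xi^*\Gamma\xi=0$ almost everywhere. Hence $\xi^*G\xi=0$ and $\xi=0$. Now use (\ref{GRAM}).

(2) In (\ref{GRAM}) take $V=\sum_iz_i1_{I_i}$, and put $Q_i=G^{-1/2}G_N[1_{I_i}]G^{-1/2}$.

(3) By (2), $(\E z^{\nu(I)})^R=\det(1-Q+zQ)$ with $0\le Q\le1$. The polynomial $\E z^{\nu(I)}$ thus has only real nonpositive zeros. It has degree at most $N$ and equals $1$ at $z=1$, so it is a product of $N$ factors $1-p_j+p_jz$ with $0\le p_j\le1$.

(4) In the generating polynomial, replace each $z_i^r$ by the $r$-th elementary symmetric function of $N$ new variables, divided by $\binom Nr$. By the Grace--Walsh--Szeg\H{o} theorem the result is again stable. It generates a family of $0$--$1$ variables whose block sums are distributed as the $\nu(I_i)$. Such a family with a stable generating polynomial is negatively associated \cite[Section 4.2]{BBL}, and (4) follows. \hfill$\Box$

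\medskip
Formula (\ref{PENCIL}) is a superposition theorem. It says that the counts of $R$ independent copies of the ensemble are those of an ordinary determinantal process with a hermitian projection kernel. Here $R$ depends on the partition.

\subsection{Linear Statistics}

The projection property controls a linear statistic by its actual variance, which may be far smaller than $N$. For related estimates with complex kernels see \cite{SO,BD}.

\head{Theorem 5}
Assume (\ref{ASSUME}). Let $f$ be measurable with $0\le f\le1$, and let $L=\sum_jf(x_j)$ have variance $\sigma^2$. For all real $t$,
\begin{equation}
\sigma^2({\rm e}^{-|t|}-1+|t|)\le\log\E\,{\rm e}^{t(L-\E L)}\le\sigma^2({\rm e}^{|t|}-1-|t|).
\label{BENNETT}
\end{equation}
Consequently, for $s>0$,
\begin{equation}
{\rm Prob}(|L-\E L|\ge s)\le2\exp\Big(-\frac{s^2}{2\sigma^2+2s/3}\Big).
\label{BERN}
\end{equation}
Moreover $(L-\E L)/\sigma$ converges in law to a standard Gaussian along any sequence of such ensembles and functions for which $\sigma\to\infty$.

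\medskip\noindent
{\em Proof.} Put $\omega(t)=\log\E\,{\rm e}^{tL}$ and $T_k=G^{-1/2}G_N[f^k]G^{-1/2}$ for $k\le3$. Apply (\ref{GRAM}) to the cubic Taylor polynomial of ${\rm e}^{tf}$ and expand the logarithm. This gives
\begin{equation}
R\,\omega''(0)=\Tr(T_2-T_1^2),\qquad R\,\omega'''(0)=\Tr(T_3-3T_1T_2+2T_1^3).
\end{equation}
By (\ref{GAMMA}), the map $(J\xi)(x)=\Gamma(x)^{1/2}G^{-1/2}\xi$ is an isometry from $\mathbb C^{NR}$ into $L^2(\mu;\mathbb C^{NR})$, and $T_k=J^*f^kJ$. With $Y=(1-JJ^*)fJ$ we find
\begin{equation}
R\,\omega''(0)=\Tr Y^*Y,\qquad R\,\omega'''(0)=\Tr Y^*fY-\Tr T_1Y^*Y .
\end{equation}
The last two traces both lie between $0$ and $\Tr Y^*Y$. Hence $|\omega'''(0)|\le\omega''(0)$.

The measure ${\rm e}^{tf}\mu$ also satisfies (\ref{ASSUME}), so $|\omega'''(t)|\le\omega''(t)$ for every real $t$. Therefore $\sigma^2{\rm e}^{-|t|}\le\omega''(t)\le\sigma^2{\rm e}^{|t|}$, and two integrations give (\ref{BENNETT}).

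The upper bound is the one which gives Bernstein's inequality (\ref{BERN}) by Chernoff's method. Finally, when $t$ is replaced by $t/\sigma$, both bounds tend to $t^2/2$ as $\sigma\to\infty$. \hfill$\Box$

\subsection{A Two Level Criterion}

Up to a change of weight, the condition on $F$ in (\ref{WN}) is forced by the case of two levels. Let $X\subset\mathbb R$ be finite. Let $F$ be any antisymmetric function on $X\times X$ such that $B(x,y)=(y-x)F(x,y)$ is nonnegative and not identically zero. For $N$ even put
\begin{equation}
{\cal Z}_N(z)=\sum_{x_1<\dots<x_N}\ \prod_{j<l}(x_l-x_j)\,\Pf[F(x_j,x_l)]\,z_{x_1}\cdots z_{x_N}.
\end{equation}

\head{Theorem 6}
The following are equivalent.

(1) ${\cal Z}_2$ is stable.

(2) $B(x,y)=w(x)w(y)|a(x)-a(y)|^2$ for some $w\ge0$ and some $a:X\to E$.

(3) For every even $N$, a power of ${\cal Z}_N$ has the form $\det\sum_xz_xQ_x$ with $Q_x\ge0$.

(4) For every even $N$, ${\cal Z}_N$ is stable or identically zero.

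\medskip\noindent
{\em Proof.} Assume (1). If the matrix $B$ had two positive eigenvalues, there would be a real vector $\xi$ with ${\bf 1}^TB\xi=0$ and $\xi^TB\xi>0$. Then $2{\cal Z}_2(\xi+\zeta{\bf 1})=\xi^TB\xi+\zeta^2\,{\bf 1}^TB{\bf 1}$ would vanish at a point with ${\rm Im}\,\zeta>0$.

So $B$ has exactly one positive eigenvalue. By the Perron--Frobenius theorem its eigenvector can be taken nonnegative. Thus $B(x,y)=w(x)w(y)-b(x)\cdot b(y)$ with $w\ge0$ and vectors $b(x)$. As $B(x,x)=0$, we can write $b(x)=w(x)u(x)$ with $|u(x)|=1$. Then (2) holds with $a=u/\sqrt2$.

If (2) holds, use the measure with masses $w(x)$. Equations (\ref{GAMMA}) and (\ref{GRAM}) give (3), the case ${\cal Z}_N=0$ being trivial. The argument of Theorem 4(1) shows that (3) implies (4), and (4) contains (1). \hfill$\Box$

\section{Transition from Orthogonal to Unitary Symmetry}

We now bring (\ref{PTAU}) into the form (\ref{WN}). The coefficients in (\ref{FTAU}) decrease to zero, so the numbers $b_k=c_k-c_{k+1}$ are positive and have sum $c_{k_0}$. With orthonormal vectors $e_k,\tilde e_k$, define
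\begin{equation}
u(\theta)=\sum_{k\ge k_0}\sqrt{b_k}\,\big[e_k\cos(k+\tfrac12)\theta+\tilde e_k\sin(k+\tfrac12)\theta\big],
\qquad|u(\theta)|^2=c_{k_0}.
\end{equation}
Summation by parts, which is valid also at $\tau=0$, gives
\begin{equation}
2\sin\frac{\theta'-\theta}{2}\,F_\tau(\theta'-\theta)
=c_{k_0}\cos\big[(k_0-\tfrac12)(\theta'-\theta)\big]-u(\theta)\cdot u(\theta').
\label{PARTS}
\end{equation}
Put $x=\tan(\theta/2)$ and $\kappa=\cos(\theta/2)>0$, and let a prime denote the value at $\theta'$. Then
\begin{equation}
\sin\frac{\theta'-\theta}{2}=\kappa\kappa'(x'-x),\qquad
\cos\frac{\theta'-\theta}{2}=\kappa\kappa'(1+xx').
\end{equation}
The product of sines in (\ref{PTAU}) is thus $\prod_{j<l}(x_l-x_j)\prod_j\kappa_j^{N-1}$.

\subsection{The Case $N$ Even}

Here $k_0=1/2$, and the right side of (\ref{PARTS}) is $|u-u'|^2/2$. Therefore
\begin{equation}
F_\tau(\theta'-\theta)=\frac1{4\kappa\kappa'}\,\frac{|u-u'|^2}{x'-x}.
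\end{equation}
The factors $\kappa_j^{-1}$ can be taken out of the Pfaffian. So (\ref{PTAU}) is the ensemble (\ref{WN}) with
\begin{equation}
a(x)=u(\theta),\qquad{\rm d}\mu=\kappa^{N-2}\dd\theta .
\label{EVEN}
\end{equation}

\subsection{The Case $N$ Odd}

Here $k_0=1$, and we take
\begin{equation}
a(x)=u(\theta)/\kappa,\qquad{\rm d}\mu=\kappa^{N-1}\dd\theta .
\label{ODD}
\end{equation}
Then $|a(x)|^2=c_1(1+x^2)$. Dividing (\ref{PARTS}) by $\kappa\kappa'$ gives
\[
2(x'-x)F_\tau(\theta'-\theta)=c_1(1+xx')-a(x)\cdot a(x'),
\]
whence
\begin{equation}
\frac{|a(x)-a(x')|^2}{x'-x}=4F_\tau(\theta'-\theta)+c_1(x'-x).
\end{equation}
The last term does not affect $\Pf_N$. So (\ref{PTAU}) is again of the form (\ref{WN}).

For both parities, $|\phi_j|^2\,{\rm d}\mu/{\rm d}\theta$ is bounded when $j<N$. Since (\ref{PTAU}) is a probability density, (\ref{ASSUME}) holds. We have proved the following.

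\head{Theorem 7}
Let $N\ge1$ and $\tau\ge0$. The law at time $\tau$ of the Brownian motion (\ref{FP}), started from the circular orthogonal ensemble, is the ensemble (\ref{WN}) given by (\ref{EVEN}) or (\ref{ODD}). Its correlation functions are the Clifford determinants of Theorem 3, and it satisfies all the conclusions of Theorems 4 and 5.

\subsection{Limit Theorems Uniform in Time}

To apply these results we need the variance $\sigma^2$ of $\sum_jf(\theta_j)$, where $f=\sum_mf_m{\rm e}^{im\theta}$ is real and bounded. It is determined by the two level function of \cite{PS}, and we give a short derivation.

Let $\Lambda=\{-(N-1)/2,\dots,(N-1)/2\}$. On the span of ${\rm e}^{ik\theta}$, $k\in\Lambda+\mathbb Z$, let $\Pi$ be the projection on the frequencies in $\Lambda$. Let $\sf F$ multiply ${\rm e}^{ik\theta}$ by $c_k$, where $c_{-k}=-c_k$ for $k>0$ and $c_0=1$. Formula (\ref{BRUIJN}) with the functions ${\rm e}^{ik\theta}$, $k\in\Lambda$, gives
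\begin{equation}
\Big(\E\prod_jV(\theta_j)\Big)^2\propto\det(\Pi V{\sf F}V\Pi),
\end{equation}
the determinant being taken on the range of $\Pi$. For $N$ odd we have used the fact that, for an antisymmetric matrix $A$ of odd size, $\det(A+\lambda bb^T)$ is $\lambda$ times the square of the Pfaffian of $A$ bordered by $b$.

Put $V={\rm e}^{tf}$ and compare the coefficients of $t^2$ in the logarithms. The result is
\begin{align}
\sigma^2&=\Tr\Pi f(1-\Pi)f\Pi+\Tr{\sf F}^{-1}\Pi f(1-\Pi){\sf F}f\Pi\nonumber\\
&=\sum_{k\in\Lambda,\ l\notin\Lambda}|f_{l-k}|^2\Big(1+\frac{c_l}{c_k}\Big)
=2\sum_{m\ge1}S_m|f_m|^2 .
\end{align}
Here $S_m$ is the sum of $1+c_{k+m}/c_k$ over $k\in\Lambda$ with $k+m\notin\Lambda$. For $k=0$ the ratio is omitted, because the terms $l$ and $-l$ cancel.

The choice $f=\cos m\theta$ shows that $S_m\ge0$. The sum defining $S_m$ has $\min(m,N)$ terms, each at most $2$. For $m\le N/2$ it involves only $k>0$, so each term is at least $1$. Hence, for every $\tau\ge0$,
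\begin{equation}
2\sum_{1\le m\le N/2}m|f_m|^2\ \le\ \sigma^2\ \le\ 4\sum_{m\ge1}\min(m,N)|f_m|^2 .
\label{VAR}
\end{equation}

\head{Corollary}
Let $N\to\infty$ in (\ref{PTAU}), with $\tau=\tau_N\ge0$ arbitrary.

(1) If $f$ is real and bounded and $\sum_{m\ge1}m|f_m|^2=\infty$, then $\sum_jf(\theta_j)$, centred and divided by its standard deviation, converges in law to a standard Gaussian.

(2) Let $I$ be a fixed Borel set with Lebesgue measure $0<|I|<2\pi$, or an arc with $|I|\le\pi$ and $N|I|\to\infty$. Then $\sigma^2={\rm Var}\,\nu(I)\to\infty$, and with an absolute constant $C$,
\begin{equation}
\sup_{k\in\mathbb Z}\Big|\sigma\,{\rm Prob}(\nu(I)=k)-\frac1{\sqrt{2\pi}}\,{\rm e}^{-(k-\E\nu(I))^2/2\sigma^2}\Big|\le\frac C\sigma .
\label{LOCAL}
\end{equation}

\medskip\noindent
{\em Proof.} Part (1) follows from (\ref{VAR}) and Theorem 5, after an affine change of $f$.

The bound (\ref{LOCAL}) holds for every sum of independent Bernoulli variables with $\sigma>0$ (Platonov's estimate, see \cite{PI}). By Theorem 4(3), it remains to show that $\sigma\to\infty$. For an arc, the lower bound in (\ref{VAR}) is
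\[
\pi^{-2}\sum_{m\le N/2}\frac{1-\cos m|I|}{m}=\pi^{-2}\log(N|I|)+O(1).
\]
For a fixed set put $f=1_I$ and $\eta(\delta)=\int|f(\theta+\delta)-f(\theta)|^2\dd\theta$. This is also an $L^1$ distance, so $\eta$ is subadditive. It is continuous and not identically zero, so $\eta(\delta)\ge c\delta$ for small $\delta>0$, with $c>0$. Thus $\int_0^\pi\eta(\delta)\delta^{-2}\dd\delta=\infty$. By Parseval's formula this integral is at most a constant times $\sum m|f_m|^2$, and (\ref{VAR}) applies. \hfill$\Box$

\subsection{Other Ensembles}

Theorems 3, 4 and 5 also cover the following ensembles, for both parities of $N$.

\medskip\noindent
(1) Orthogonal ensembles with arbitrary weight

\medskip\noindent
Let $a(x)\in L^2(\mathbb R)$ be the indicator of the interval between $0$ and $x$. Then $|a(x)-a(y)|^2=|x-y|$, so $F(x,y)={\rm sgn}(y-x)$ and $W_N=\prod_{j<l}|x_l-x_j|$. Condition (\ref{ASSUME}) says that $\int(1+|x|)^{N-1}\dd\mu<\infty$ and that the support of $\mu$ has at least $N$ points. The circular ensemble with an integrable weight $U\ge0$ of positive integral is the case ${\rm d}\mu=\kappa^{N-1}U(\theta)\dd\theta$.

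\medskip\noindent
(2) Pandey--Mehta ensembles

\medskip\noindent
Between the Gaussian orthogonal and unitary ensembles, the level distribution has a Gaussian measure $\mu$ and $F(x,y)={\rm erf}(c(y-x))$ with $c>0$ \cite{PM}. Put $\gamma(k)={\rm e}^{-k^2/4c^2}/k$, so that ${\rm erf}(cx)=\frac2\pi\int_0^\infty\gamma(k)\sin kx\dd k$. Integration by parts gives
\begin{equation}
(y-x)\,{\rm erf}(c(y-x))=\frac1\pi\int_0^\infty|{\rm e}^{ikx}-{\rm e}^{iky}|^2\,(-\gamma'(k))\dd k .
\end{equation}
Since $-\gamma'>0$, we can take for $a(x)$ the function $k\mapsto{\rm e}^{ikx}-1$ in the corresponding $L^2$ space, regarded as a real Hilbert space.

\medskip\noindent
(3) Bures ensembles

\medskip\noindent
On $X=(0,\infty)$ let $a(x)$ be the function $s\mapsto\sqrt2\,x\,{\rm e}^{-xs}$ in $L^2(0,\infty)$. Then $F(x,y)=(y-x)/(y+x)$, and Schur's Pfaffian identity gives
\begin{equation}
W_N=\prod_{j<l}\frac{(x_l-x_j)^2}{x_l+x_j}.
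\end{equation}
This is the Bures ensemble without trace constraint \cite{FK}. Since $|a(x)|^2=x$, the condition on $\mu$ is the same as in (1).

\section{Conclusion}

We have shown that the circular transition from orthogonal to unitary symmetry is described, at each fixed time, by a hermitian projection kernel over a real Clifford algebra. The kernel comes from the orthogonalization of $1,a(x),x,xa(x),\dots$, and the time enters only through the curve $a(x)$. Negative association, Bernoulli decompositions and Gaussian fluctuations then follow as they do for unitary symmetry, uniformly in time. On a finite set, stability of the two level polynomial already implies this structure for every even number of levels.

We have not treated correlations between different times, nor the evolution from an initial ensemble with nonconstant weight. The other two initial conditions of \cite{NF} lie outside our class at $\tau=0$. Their levels occur in coincident or mirror pairs, which is incompatible with Theorem 4.

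\end{document}
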